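# Payoff Spaces of Correlated Equilibria in Extensive-Form Games: Vertex Counts, Smallest Linear Programs, and Unconditional Separations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoffs that a two-player game supports in correlated equilibrium form a polygon. We ask how many vertices this polygon can have, and find that the answer separates all four standard notions of correlation.

Consider two-player games without chance that have $N$ nodes, depth $d\ge\log_2N$, and branching factor $b\le N/d$. The maximum is $2^{\Theta(N)}$ for *normal-form coarse correlated equilibrium* (NFCCE), $2^{\Theta(Nd)}$ for *extensive-form coarse correlated equilibrium* (EFCCE), and $2^{\Theta(Nbd)}$ for *extensive-form correlated equilibrium* (EFCE). In each case, the exponent is also the worst-case size of the smallest linear program that describes the polygon. Thus NFCCE has a linear-size program in these games, while EFCCE and EFCE can require quadratic size.

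For *normal-form correlated equilibrium* (NFCE), with chance allowed, the maximum is $2^{2^{\Theta(N)}}$. It is attained in games where the other three notions have linear-size programs. For $m\times m$ bimatrix games, the maximum is $2^{\Theta(m^2)}$. No result uses a complexity assumption.

## 1 Introduction

Much of equilibrium computation in extensive-form games rests on small linear programs (LPs). For two-player zero-sum games, the sequence form gives an LP whose size is linear in the game tree [14]. For general-sum games, the natural targets for linear programming are the correlated notions: NFCE [2], EFCE [15], EFCCE [7], and NFCCE [11, 5]. In each, a mediator samples a strategy profile and makes private recommendations. The notions differ in how much a player may learn before deciding to disobey.

Zhang, Farina, Celli, and Sandholm [17] treat the last three notions through a *mediator-augmented game*. They obtain polynomial-size LPs whenever a parameter called the *information complexity* is constant. They also plot the *payoff spaces* of benchmark games, that is, the sets of equilibrium payoff vectors. They remark that these polygons have so many vertices that they look nearly smooth.

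That remark prompts our question: *how many vertices can a payoff space have, and does the answer depend on the notion of correlation?* The question has computational content, because an LP with $r$ inequalities describes a polygon with at most $2^r$ vertices. A vertex count therefore limits every LP formulation of the equilibria, even one tailored to the utilities of the game.

Two earlier works are closest. Lehrer, Solan, and Viossat [12] show that every polygon is the correlated equilibrium payoff space of a bimatrix game, using $m$ actions per player for $m$ vertices. Stein, Ozdaglar, and Parrilo [13] give $m\times m$ games with $2^{\Theta(m\log m)}$ extreme correlated equilibria. Their games are zero-sum, so the payoff space is a single point. In the related setting of two-player repeated games with perfect monitoring, Abreu and Sannikov [1] bound the number of extreme equilibrium payoffs by three times the number of action profiles. We know of no earlier exponential lower bound for a correlated payoff polygon.

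**Contributions and paper structure.** Table 1 summarizes the results, which fall into three groups.

- *Upper bounds (Section 3).* Let $M$ be the number of node–trigger pairs from which the augmented game is built. Every payoff space for NFCCE, EFCCE, or EFCE has $2^{O(M\log M)}$ vertices. For two-player games without chance, we give an LP with at most $2M$ inequalities, which removes the logarithm.

- *Matching lower bounds (Section 4).* We construct games with $2^{\Omega(M)}$ payoff vertices for each of these three notions. The games have two players, no chance, constant information complexity, and integer utilities between $-5$ and $5$. The vertex counts persist on an open set of utilities.

  LPs with exponentially complex planar projections are classical [10, 4]. The new phenomenon here is that the exponent can be far larger than the game. A game with $N$ nodes has at most $2^N$ pure profiles, yet it can have $2^{\Omega(N^2)}$ extreme EFCE payoffs. The reason is that a single part of the tree can constrain the mediator once for every point at which a player could deviate toward it.

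- *Normal-form correlation (Section 5).* The same idea settles the order of growth for bimatrix games and for NFCE. In particular, NFCE payoffs can require an LP of size $2^{\Omega(N)}$ in a game where the other three notions need only size $O(N)$.

| Notion | Two-player game class | Most payoff vertices | Smallest LP, worst case |
|---|---|---|---|
| NFCCE | no chance | $2^{\Theta(N)}$ | $\Theta(N)$ |
| EFCCE | no chance | $2^{\Theta(Nd)}$ | $\Theta(Nd)$ |
| EFCE | no chance | $2^{\Theta(Nbd)}$ | $\Theta(Nbd)$ |
| NFCE | triangle-free, or unrestricted | $2^{2^{\Theta(N)}}$ | $2^{\Theta(N)}$ |
| NFCE | $m\times m$ bimatrix | $2^{\Theta(m^2)}$ | $\Theta(m^2)$ |

*Table 1. The first three rows concern games with $O(N)$ nodes, depth $O(d)$, and branching factor $O(b)$, where $d\ge\log_2N$ and $bd\le N$.*

## 2 Preliminaries

### 2.1 Extensive-Form Games

All games are finite and have perfect recall. We write $N$ for the number of nodes, $d$ for the depth, and $b$ for the largest number of actions at a player's node. At a leaf $z$, player $i$ receives $u_i(z)$. The product of the chance probabilities above $z$ is $p(z)$.

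A *sequence* of player $i$ is either the empty sequence $\varnothing$ or a pair $Ia$, where $I$ is one of her information sets (*infosets*) and $a$ is an action there. We write $\sigma_i(h)$ for her last sequence before a node or infoset $h$. For a pure strategy $x_i$, we set $x_i[\sigma]=1$ if $x_i$ plays all of her actions up to and including $\sigma$, and $x_i[\sigma]=0$ otherwise. We abbreviate $x_i[h]=x_i[\sigma_i(h)]$. The symbols $x[h]$ and $x_{-i}[h]$ denote the products of these indicators over all players and over the opponents of $i$.

A game is *timeable* if each infoset lies at a single depth. In such a game, join two nodes of equal depth if both lie at or above nodes of a common infoset. The connected components are the *public states*. The *information complexity* of [17] is the largest number of distinct most recent infosets within a public state. With two players, it is at most twice the size of the largest public state.

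### 2.2 Correlated Equilibria and Payoff Spaces

Let $\mu$ be a distribution over pure profiles. It is an NFCE if it is a correlated equilibrium of the normal form.

The other notions are defined by *triggers*. A trigger $\tau$ of player $i$ is her empty sequence for NFCCE, an infoset $I$ for EFCCE, and a sequence $Ia$ for EFCE. Let $\bar\tau$ be the root in the first case and $I$ in the other two. A *deviation* at $\tau$ replaces $x_i$ by a fixed continuation $x_i'$ at and below $\bar\tau$ whenever $x_i[\tau]=1$. Then $\mu$ is an equilibrium if no deviation raises the deviator's expected utility. The notions are nested [15, 7]:
$$\text{NFCE}\subseteq\text{EFCE}\subseteq\text{EFCCE}\subseteq\text{NFCCE}.$$

**Definition 2.1.** The *payoff space* $U^c$ is the polytope of expected utility vectors of the equilibria of notion $c$. For a polytope $U$, let $V(U)$ be its number of vertices. Its *extension complexity* $\operatorname{xc}(U)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $U$. Equations are not counted.

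Distinct vertices of $U$ pull back to distinct faces of the solution set, and a face is determined by its tight inequalities. This gives the standard bound [9]
$$V(U)\le 2^{\operatorname{xc}(U)}.\tag{1}$$

## 3 Upper Bounds via the Size of the Augmented Game

In this section, $c$ is NFCCE, EFCCE, or EFCE. Write $h\succeq\bar\tau$ if $h$ lies at or below a node of $\bar\tau$, and define
$$M^c=N+\sum_\tau\big|\{h:h\succeq\bar\tau\}\big|,$$
where the sum is over all triggers of notion $c$. The augmented game of [17] is built from such node–trigger pairs. With $n$ players,
$$M^{\rm NFCCE}=(n+1)N,\qquad M^{\rm EFCCE}\le(d+1)N,\qquad M^{\rm EFCE}\le(bd+1)N.$$

We first recall how incentives are expressed [15, 7, 17]. Let $Z_\tau$ be the set of leaves whose paths pass through the infoset or sequence $\tau$. For the empty sequence, this is the set of all leaves. For each leaf $z$, and each trigger $\tau$ of a player $i$ with $z\succeq\bar\tau$, put
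$$\xi[z]=\mathbb E_\mu\, x[z],\qquad \xi[z^\tau]=\mathbb E_\mu\, x_i[\tau]\,x_{-i}[z].$$
Expected utilities are linear in $\xi$. No deviation at $\tau$ is profitable exactly when
$$\max_{x_i'}\sum_{z\succeq\bar\tau}p(z)u_i(z)\,x_i'[z]\,\xi[z^\tau]\ \le\ \sum_{z\in Z_\tau}p(z)u_i(z)\,\xi[z].\tag{2}$$
The maximization is a sequence-form LP. Dualizing it turns (2) into one inequality for each sequence of $i$ at or below $\bar\tau$, plus one more. All incentive constraints together therefore need at most $M^c$ inequalities.

### 3.1 General Games

**Theorem 3.1.** *In every game, $V(U^c)\le 2^{O(M^c\log M^c)}$.*

*Proof.* Write $M=M^c$. The attainable vectors $\xi$ form a polytope with $0/1$ vertices and dimension $D\le M$. Choose $D$ coordinates onto which its affine hull projects injectively, and triangulate the polytope using its own vertices. Each projected simplex has volume at least $1/D!$ and lies in the unit cube. Hence there are at most $D!$ simplices.

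The equilibrium vectors in one simplex are described by at most $2M+1$ inequalities. By (1), $U^c$ is a union of at most $M!$ polytopes with at most $2^{2M+1}$ vertices each. Every vertex of $U^c$ is a vertex of one of them. ∎

### 3.2 Two-Player Games without Chance

In this class, von Stengel and Forges [15] describe correlation with one variable for each relevant pair of sequences. There can be quadratically many such pairs. We give a formulation whose size adapts to the notion $c$. Intuitively, the mediator first draws the leaf that obedient play will reach. Each off-path recommendation then needs to depend on only one trigger along that path.

**Theorem 3.2.** *In two-player games without chance, $\operatorname{xc}(U^c)\le2M^c$. Consequently $V(U^c)\le 4^{M^c}$.*

*Proof.* Fix a player $i$. By perfect recall, her triggers form a forest under the precedence order $\preceq$. The triggers $\tau$ with $z\in Z_\tau$ form a chain for each leaf $z$.

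For an infoset $J$ of the opponent, write $\tau\bowtie J$ if some root-to-leaf path meets both $\bar\tau$ and $J$. This relation is preserved when $\tau$ or $J$ is replaced by a predecessor. Let $\operatorname{last}(z,J)$ be the last trigger $\tau$ of $i$ with $z\in Z_\tau$ and $\tau\bowtie J$, if there is one. For $\tau\bowtie J$, we have $z\in Z_\tau$ if and only if $\operatorname{last}(z,J)\succeq\tau$.

A pure profile $x\sim\mu$ determines a leaf $z$. Let $\pi$ be the law of $z$. For $\tau\bowtie J$ and opponent sequences $\sigma$, define
$$q[\tau,Ja]=\Pr\big[z\notin Z_J,\ x_{-i}[Ja]=1,\ \operatorname{last}(z,J)=\tau\big],\qquad y[\tau,\sigma]=\Pr\big[z\in Z_\tau,\ x_{-i}[\sigma]=1\big].$$
Then $y[\tau,\varnothing]=\pi(Z_\tau)$, and for all $\tau\bowtie J$,
$$y[\tau,Ja]=\pi(Z_\tau\cap Z_{Ja})+\sum_{\tau'\succeq\tau,\ \tau'\bowtie J}q[\tau',Ja],\qquad \sum_ay[\tau,Ja]=y[\tau,\sigma_{-i}(J)].\tag{3}$$

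Without chance, a node is reached whenever both players play to it. This has two consequences.

- For a leaf $z'\succeq\bar\tau$, we have $\xi[z'^{\,\tau}]=y[\tau,\sigma_{-i}(z')]$. Indeed, if $x_i[\tau]=x_{-i}[z']=1$, then play reaches the node of $\bar\tau$ above $z'$, so $z\in Z_\tau$. Conversely, $z\in Z_\tau$ implies $x_i[\tau]=1$.
- If no node of $J$ lies at or below $\bar\tau$, then $q[\tau,Ja]=0$. In that case some $h\in J$ lies above a node of $\bar\tau$. The conditions $z\in Z_\tau$ and $x_{-i}[Ja]=1$ force play to reach $h$, so $z\in Z_J$.

Our system has variables $\pi,q,y$, with $q$ and $y$ defined for both choices of $i$. It requires $\pi$ to be a distribution and $q\ge0$, and it imposes all the equations above. Each variable $q[\tau,Ja]$ not fixed to zero can be charged to a distinct pair $(\tau,ha)$ with $h\in J$ and $h\succeq\bar\tau$. So there are at most $M^c$ inequalities, and (2) adds at most $M^c$ more.

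It remains to realize every solution by some $\mu$. Draw $z\sim\pi$ and prescribe the actions on its path. At every other infoset $J$, independently draw an action $a$ with probability proportional to $q[\operatorname{last}(z,J),Ja]$. Draw arbitrarily if these weights are undefined or all zero. Let $\hat q,\hat y$ be the resulting probabilities. They satisfy (3) with the same $\pi$.

We show that $\hat q=q$ and $\hat y=y$ by induction down the opponent's infosets. At $J$, the inductive hypothesis gives $\hat y[\tau,\sigma_{-i}(J)]=y[\tau,\sigma_{-i}(J)]$ for all $\tau\bowtie J$. By (3),
$$\sum_{\tau'\succeq\tau,\ \tau'\bowtie J}\ \sum_a\big(\hat q[\tau',Ja]-q[\tau',Ja]\big)=0\qquad\text{for all }\tau\bowtie J.$$
Working backward through the trigger forest gives $\sum_a\hat q[\tau,Ja]=\sum_aq[\tau,Ja]$. The sampling rule splits this mass in proportion to $q[\tau,J\cdot]$. Hence $\hat q[\tau,Ja]=q[\tau,Ja]$, and (3) gives $\hat y[\tau,Ja]=y[\tau,Ja]$. ∎

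## 4 Lower Bounds via Repeated Use of One Subtree

We now show that Theorem 3.2 is tight for all three notions. Our payoff spaces will be scaled copies of the polygon
$$K_L=\operatorname{conv}\big\{\big(4r(1-r),\,4r\big):\ r\in\{0,\,2^{-L},\,2\cdot2^{-L},\dots,1\}\big\}.$$
This polygon has $2^L+1$ vertices and contains the origin. It lies within distance $4^{-L}$ of a region bounded by a parabolic arc and its chord.

**Theorem 4.1.** *Let $N\ge3$, $d\ge\log_2N$, and $1\le b\le N/d$. Put $L^{\rm NFCCE}=N$, $L^{\rm EFCCE}=Nd$, and $L^{\rm EFCE}=Nbd$. For each of these notions $c$, there is a timeable two-player game without chance such that*
$$U^c=\lambda K_L\qquad\text{for some }L\ge L^c\text{ and }\lambda\in[\tfrac1{12},\tfrac19].$$
*The game has $O(N)$ nodes, depth $O(d)$, branching factor $O(b)$, information complexity $O(1)$, and integer utilities in $[-5,5]$.*

The idea is as follows. The polygon $K_L$ is described by $L$ repetitions of one linear step. We build a part of the tree, the *audit*, in which Player 1 can bet against any of $\ell$ such steps. Before the audit he passes $T$ exits. For him to obey a recommended exit, Player 2's strategy must satisfy all $\ell$ steps *conditionally on that recommendation*. Player 2's incentives make the output at one exit equal the input at the next. A tree of size $O(\ell+T)$ thereby enforces $\ell T$ steps.

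### 4.1 A Linear Description of the Polygon

Write $|w|$ for the sum of the entries of $w$, and let
$$P=\begin{pmatrix}0&2&4\\4&2&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&1&0\\1&0&1\end{pmatrix}.$$
A *chain* is a list $w_1,\dots,w_L\in\mathbb R^3_{\ge0}$ with $Qw_i=Pw_{i+1}$ for all $i<L$. Since $|Pw|=4|w|$ and $|Qw|=|w|$, every chain satisfies $|w_i|=4^{1-i}|w_1|$. The *value* of a chain is the point $\big(\sum_iw_i[2],\ (Pw_1)[1]\big)$.

The next lemma is a homogeneous form of Yarotsky's sawtooth approximation of a parabola [16], whose linear relaxation was analyzed by Beach, Hildebrand, and Huchette [3]. We include the short proof.

**Lemma 4.2.** *The values of the chains of length $L$ with $|w_1|=1$ are exactly the points of $K_L$.*

*Proof.* Let $f_L$ be the piecewise-linear interpolant of $4r(1-r)$ at the multiples of $2^{-L}$, so that $f_0=0$. Let $G(r)=2\min(r,1-r)$. We claim that when $(Pw_1)[1]=4r$, the sum $\sum_iw_i[2]$ ranges over $[0,f_L(r)]$.

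The first vector must be $w_1=(1-r-r'/2,\ r',\ r-r'/2)$ with $0\le r'\le G(r)$. The remaining constraints say that $4w_2,\dots,4w_L$ is a normalized chain with parameter $r'$ in place of $r$. By induction, the sum ranges over $r'+[0,f_{L-1}(r')/4]$.

The slopes of $f_{L-1}$ are at least $-4$, so the upper endpoint is nondecreasing in $r'$. The maximum is therefore $G(r)+f_{L-1}(G(r))/4$. This function is affine between consecutive multiples of $2^{-L}$. At those multiples it equals $G(r)(2-G(r))=4r(1-r)$, so it is $f_L$. The sum is zero when $r'=0$, and convexity gives all values in between. ∎

### 4.2 Cells, Bets, and Bonuses

Fix $\ell\ge1$. We use three kinds of coordinates, called *cells*. Throughout, $j\in\{0,1\}$, $i\in[\ell]$, $\alpha\in[3]$, and $\beta\in[2]$.

- The *stage cells* $(j,i,\alpha)$ form blocks $w_{j,i}\in\mathbb R^3$. We call $j$ the *parity* of the cell.
- The *port cells* $(j,\beta)$ form blocks $v_j\in\mathbb R^2$.
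- The *source cells* $\beta$ form a block $s\in\mathbb R^2$.

Consider the equations
$$Qw_{j,i}=Pw_{j,i+1}\qquad(i<\ell),\tag{A}$$
$$v_j=Pw_{j,1}+Qw_{1-j,\ell},\tag{B}$$
$$s=Pw_{1,1}-Qw_{0,\ell}.\tag{C}$$
Suppose a nonnegative vector uses only the stage cells of parity $j$. Then (A) and (B) say that it holds a chain of length $\ell$, with input $v_j=Pw_{j,1}$ and output $v_{1-j}=Qw_{j,\ell}$.

A *bet* $e$ is the coefficient vector of one scalar equation, with all terms moved to one side and either sign chosen. Its entries lie in $[-4,4]$, and $-e$ is also a bet.

In our games, each utility is a *base payoff* plus a *bonus*. A player's bonus depends only on the opponent's pure strategy, so it has no effect on incentives.

**Lemma 4.3.** *Suppose that the base payoffs sum to at most zero at every leaf. Suppose also that each player has a mixed strategy with expected base payoff zero against every opposing strategy. Then every NFCCE almost surely reaches a leaf whose base payoffs sum to zero.*

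*Proof.* Each player's expected base payoff is nonnegative, since she could deviate to the given strategy. The sum of the base payoffs is nonpositive everywhere, so it is zero almost surely. ∎

### 4.3 The Game

Let $\ell=2^h+1$ with $h\ge1$. Let $b$ and $d$ be odd, and put $T=bd$. We partition the cells into 24 *classes*. For each $(j,\alpha)$, the stage cells with $1<i<\ell$ form one class. Every other cell is a class by itself.

**Definition 4.4.** The game $\Gamma(\ell,b,d)$ proceeds as follows. All payoffs in items 1–4 are base payoffs.

1. *Opening.* Player 2 secretly chooses a class or *quit*. Play continues in either case. Player 1 then either places a bet on (C), which ends the game, or proceeds.

2. *Rounds.* In each of $d$ rounds, Player 1 takes one of $b$ exits or continues. These exits are numbered $1,\dots,T$ in order. The first round also offers two *source exits* $\mathsf s_1,\mathsf s_2$.

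3. *After an exit.* Exit $t$ *admits* the port classes and the stage classes of parity $t \bmod 2$. Exit $\mathsf s_\beta$ admits only the source class $\beta$. If Player 2's choice is not admitted, the game ends with $(-1,0)$. Otherwise:
   - Player 1 sees the class and may *veto*, which ends the game with $(-1,0)$.
   - Suppose the class is a port $(j,\beta)$ and the exit lies in a pair $\{t,t+1\}\subseteq[T]$ with $t+1\equiv j\pmod 2$. Then Player 2 is told only this pair, at a *link infoset*. She may pass or guess the exit. A guess ends the game with $(-2,1)$ if correct and $(-2,-1)$ otherwise.
   - Player 2 sees the exit and may veto, again with payoffs $(-1,0)$. If she does not, the game ends at an *agreement leaf* with $(0,0)$.

4. *Audit.* If Player 1 takes no exit, he publicly places a bet on (B), which ends the game, or names a parity $j$. In the latter case the game ends unless Player 2's class is a stage class of parity $j$.

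   If the game continues, Player 1 holds the integer interval $[1,\ell]$. Player 2 holds the index set of her class, which is $\{1\}$, $\{\ell\}$, or the open interval $(1,\ell)$. The following steps are repeated $h$ times, where $[i_1,i_2]$ is Player 1's interval and $i_0$ is its midpoint.
   - If Player 2 holds $(i_1,i_2)$, she secretly replaces it by a nonempty set among $(i_1,i_0)$, $\{i_0\}$, and $(i_0,i_2)$. Otherwise she makes a dummy move.
   - Player 1 publicly keeps $[i_1,i_0]$ or $[i_0,i_2]$. The game ends if the players' sets are now disjoint.

   Finally Player 1, holding $[i,i+1]$, places a bet on the equation (A) with index $(j,i)$.

5. *Bonuses.* Player 1 receives $1$ if Player 2 chose a stage class with $\alpha=2$. Player 2 receives $1$ if Player 1 took $\mathsf s_1$.

We still have to give the base payoffs when no exit is taken. Player 1 observes nothing in that case, so his pure strategy determines a bet $e$. In the audit, Player 2 always holds an endpoint or the interior of Player 1's interval. For a given class, each open interval therefore corresponds to one infoset of hers. So a pure strategy that does not quit determines a cell $\gamma$, which we say it *names*.

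The base payoffs without an exit are $(e[\gamma],-5)$, or $(0,0)$ if Player 2 quit. These depend only on the leaf reached, because the audit stops early only when $e[\gamma]=0$.

When a link infoset joins exits from different rounds, we insert a dummy move after the earlier exit. This makes the game timeable.

**Lemma 4.5.** *$\Gamma(\ell,b,d)$ has $O(\ell+T)$ nodes, depth $O(d+\log\ell)$, branching factor $O(b)$, and information complexity $O(1)$.*

*Proof.* Each exit contributes $O(1)$ nodes, as does each of the $O(\ell)$ intervals that Player 1 can hold. The bounds on depth and branching are immediate.

The only infosets with several nodes are the link infosets and the infosets of Player 1 that follow no exit. The latter join only nodes with the same history of Player 1's moves. At any depth, at most 25 nodes that follow no exit share such a history. A node after an exit is joined to at most one other node, through a link infoset. Such an edge reaches a node that follows no exit only when the exit is the last of its round, and then for just two port classes. So each public state has at most 27 nodes. ∎

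### 4.4 Analyzing the Equilibria

Let $L=\ell T$. A chain $w_1,\dots,w_L$ defines a nonnegative measure on exit–cell pairs, which we call its *layout*.

- Exit $t$, with parity $j$, places the $t$-th block of $\ell$ chain vectors on the stage cells of parity $j$. It places the input and output of that block on $v_j$ and $v_{1-j}$.
- Exit $\mathsf s_\beta$ places mass $(Pw_1)[\beta]$ on source cell $\beta$.

The total mass is $\kappa|w_1|$, where
$$\kappa=4+\sum_{i=1}^L4^{1-i}+\sum_{t=1}^T\big(4^{1-\ell(t-1)}+4^{1-\ell t}\big)\in[9,12].$$

Each numbered exit satisfies (A) and (B). Now sum the right side of (C) over the exits. Since $T$ is odd, the output of each even exit cancels the input of the next exit, leaving $Pw_1$. Thus the sum over all exits satisfies (C).

**Lemma 4.6.** *In $\Gamma(\ell,b,d)$, we have $\kappa^{-1}K_L\subseteq U^{\rm EFCE}$.*

*Proof.* Take a chain with $|w_1|=1/\kappa$, and draw an exit and a cell from its layout. Player 1 is told to take that exit and to veto every class except that of the cell. Player 2 is told to name the cell, to pass at all link infosets, and to veto every other exit.

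Obedient play reaches an agreement leaf. The base payoffs are then zero, and the expected bonuses equal the value of the chain. By Lemma 4.2, it suffices to rule out profitable deviations.

Player 1 can obtain a positive base payoff only by betting. Any trigger from which he can still bet conditions only on the set of exits in which his recommendation lies. Each exit satisfies (A) and (B), trivially so for source exits. Hence every audit bet has expected value zero. A bet on (C) is available only at his first infoset, where he is always told to proceed. Its expected value is also zero.

Player 2 can obtain a positive base payoff only by guessing. If she departs from the recommended class, the game ends before she can guess. If she keeps it, the two nodes of each link infoset have equal probability, because the output of block $t$ equals the input of block $t+1$. Every guess therefore has expected value zero. ∎

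**Lemma 4.7.** *In $\Gamma(\ell,b,d)$, we have $U^c\subseteq\kappa^{-1}K_L$ in each of these cases: $c=\rm EFCE$; $c=\rm EFCCE$ and $b=1$; $c=\rm NFCCE$ and $b=d=1$.*

*Proof.* Player 1 secures base payoff zero by mixing equally between two opposite bets. Player 2 secures zero by quitting. By Lemma 4.3, an equilibrium almost surely reaches an agreement leaf or pairs a bet with *quit*. Both base payoffs are zero at these leaves.

Let $y^t[\gamma]$ be the probability that Player 1 takes exit $t$ and Player 2 names $\gamma$. The vector $y^t$ is supported on the classes that $t$ admits. We consider three kinds of deviations.

*Audit bets.* Let Player 1 deviate to an audit bet $e$. Source cells and *quit* contribute nothing to his gain.

- For EFCE, the trigger "exit $t$" gains $e\cdot y^t$.
- For EFCCE with $b=1$, the trigger "round $t$" gains $\sum_{t'\ge t}e\cdot y^{t'}$.
- For NFCCE with $T=1$, the empty trigger gains $e\cdot y^1$.

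Since $-e$ is also a bet, these quantities vanish. Taking differences in the second case, we get $e\cdot y^t=0$ for all $t$ in every case. So each $y^t$ satisfies (A) and (B), and holds a chain of length $\ell$.

*Guesses.* If $T>1$, the equilibrium is an EFCCE, so Player 2 cannot profit by deviating at a link infoset. For the pair $\{t,t+1\}$ and port $\gamma$, her two guesses gain $\pm(y^t[\gamma]-y^{t+1}[\gamma])$. Hence the output of $y^t$ equals the input of $y^{t+1}$. The $T$ short chains thus concatenate into a chain $w_1,\dots,w_L$.

*Opening bets.* The equilibrium is an NFCCE, so the bets on (C) force the overall distribution of named cells to satisfy (C). By the cancellation noted above, source cell $\beta$ has probability $(Pw_1)[\beta]$. So does exit $\mathsf s_\beta$.

The measure on exit–cell pairs is therefore the layout of the chain. Its total mass gives $\kappa|w_1|\le1$, and the expected utilities are the value of the chain. Lemma 4.2 and $0\in K_L$ finish the proof. ∎

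*Proof of Theorem 4.1.* Let $\ell$ be the smallest number of the form $2^h+1$ with $\ell\ge N$, and round $b$ and $d$ up to odd integers. Use $\Gamma(\ell,1,1)$ for NFCCE, $\Gamma(\ell,1,d)$ for EFCCE, and $\Gamma(\ell,b,d)$ for EFCE. Lemma 4.5 gives the size bounds. Lemmas 4.6 and 4.7, with the nesting of the notions, give $U^c=\kappa^{-1}K_L$. ∎

### 4.5 Stability under Perturbation

The games above have many ties, but the vertex count does not depend on them. Our argument follows the robustness argument of [12, Proposition 6].

**Corollary 4.8.** *On each tree from Theorem 4.1, there is a nonempty open set of utility functions for which $V(U^c)>2^L$.*

*Proof.* Add $\delta>0$ to both utilities at every agreement leaf. Then perturb every utility by less than $\delta/2$.

Consider an equilibrium from Lemma 4.6. Because of the vetoes, whenever a deviation changes the leaf reached, the new leaf is not an agreement leaf. On that event the deviator forfeits $\delta$ and gains less than $\delta$ from the perturbation. So all these equilibria survive.

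Conversely, a limit of equilibria of the perturbed games as $\delta\to0$ is an equilibrium of the original game. The perturbed payoff spaces therefore converge to $\lambda K_L$ in Hausdorff distance, uniformly over the perturbations. A limit of polygons with at most $2^L$ vertices has at most $2^L$ vertices. Hence the claim holds for small $\delta$. ∎

### 4.6 Discussion: Relationship to Earlier Separations

Combining (1) with Theorems 3.2 and 4.1 gives the first three rows of Table 1. It also separates the notions within a single game of size $O(N)$.

- With $b=1$ and $d=N$, the EFCCE payoffs need $\Omega(N^2)$ inequalities, while the NFCCE payoffs need $O(N)$.
- With $d=\Theta(\log N)$ and $b=\Theta(N/\log N)$, the EFCE payoffs need $\Omega(N^2)$ inequalities, while the EFCCE payoffs need $O(N\log N)$.

In particular, the quadratic worst-case size of the von Stengel–Forges LP is optimal.

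Zhang et al. [17] separate NFCCE from EFCCE and EFCE assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. That result rules out fixed-parameter optimization over correlation plans and, as they point out, does not directly concern equilibria. Our gaps are polynomial. In exchange, they are unconditional, they apply to equilibrium payoffs, and they also distinguish EFCCE from EFCE. They bound the size of exact LP descriptions, not the running time of arbitrary algorithms.

## 5 Normal-Form Correlated Equilibria

In an NFCE, every recommended pure strategy acts as a trigger. We first rebuild the construction in normal form, where there is no opening move at which to enforce (C). We then encode exponentially many triggers in a small tree.

### 5.1 Bimatrix Games

**Theorem 5.1.** *The maximum number of vertices of the correlated equilibrium payoff space of an $m\times m$ bimatrix game is $2^{\Theta(m^2)}$. The same holds for the correlated equilibrium polytope itself.*

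We give the construction in enough generality to reuse it. A *machine* is a finite set of configurations $\omega$, each with a parity $j(\omega)\in\{0,1\}$, and a partial successor map $\omega\mapsto\omega^+$ that flips parity. It has a start $\omega_1$ of parity $1$. We assume that the run $\omega_1,\dots,\omega_T$ ends at a configuration with no successor.

Fix a machine and any $\ell\ge1$. Let (B′) be (B) with $s$ added to the right side when $j=1$. We define a bimatrix game in which $\epsilon$ ranges over $\{\pm1\}$.

- *Rows.* There are *workers* $(\omega,\epsilon)$, *sources* $(\mathsf s_\beta,\epsilon)$, and bets on (A) and (B′). A worker has *sign* $\epsilon(-1)^{j(\omega)}$, and a source has sign $\epsilon$.
- *Columns.* There are cells, *wires* $(\omega,\beta,\epsilon)$, and two *guesses* $g=\pm1$. In evaluating a bet, the wire $(\omega,\beta,\epsilon)$ counts as the port cell $(j(\omega),\beta)$.
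- *Admitted columns.* Worker $(\omega,\epsilon)$ admits the stage cells of parity $j(\omega)$, its *incoming* wires $(\omega,\beta,\epsilon)$, and its *outgoing* wires $(\omega^+,\beta,\epsilon)$. If $\omega^+$ is undefined, the port cells $(1-j(\omega),\beta)$ replace the outgoing wires. Source $(\mathsf s_\beta,\epsilon)$ admits source cell $\beta$ and the wire $(\omega_1,\beta,\epsilon)$.

The base payoffs are below. The penalty $\theta>0$ may depend on the row and column.

| | cell or wire $\gamma$ | guess $g$ |
|---|---|---|
| worker or source | $(0,0)$ if admitted, otherwise $(-\theta,0)$ | $(-2,\ g\cdot\text{sign})$ |
| bet $e$ | $(e[\gamma],-5)$ | $(0,0)$ |

Player 1 gets a bonus of $2$ if the column is a stage cell with $\alpha=2$. Player 2 gets a bonus of $1$ if the row is $(\mathsf s_1,\pm1)$.

**Lemma 5.2.** *The correlated equilibrium payoff space of this game is $\frac{2}{\kappa+4}K_{\ell T}$, where $\kappa$ is given by the formula in Section 4.4.*

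*Proof.* Consider a correlated equilibrium. Opposite bets average to base payoff zero, as do the two guesses. By Lemma 4.3, only admitted pairs and bet–guess pairs have positive probability.

A recommended worker or source can switch to any bet. Its row of probabilities therefore satisfies (A) and (B′). So each worker holds a chain of length $\ell$, and its outgoing mass is $4^{-\ell}$ times its incoming mass. Each source has equal mass on its cell and on its wire.

A recommended wire can switch to either guess, so its signed mass is zero. The worker $(\omega,\epsilon)$ has the opposite sign from every other row that admits the wire $(\omega,\beta,\epsilon)$. Hence that worker's mass on the wire equals the total mass of those other rows on it.

Let $S$ be the total incoming mass of the workers outside the run. All their predecessors are also outside the run. Thus $S\le4^{-\ell}S$, and these workers have no mass.

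For each $\epsilon$, the workers on the run therefore hold a chain of length $\ell T$. Let $w_1,\dots,w_{\ell T}$ be the sum of the two chains. The sources $(\mathsf s_\beta,\pm1)$ have combined mass $2(Pw_1)[\beta]$. The expected utilities are then twice the value of the chain, and the admitted pairs have total mass $(\kappa+4)|w_1|\le1$. Lemma 4.2 gives one inclusion.

Conversely, take a chain with $|w_1|=1/(\kappa+4)$. Place half of it on the run for each $\epsilon$, with the wire and source masses just described. Every recommended row satisfies (A) and (B′), so no bet gains. Every recommended column has signed mass zero: wires by the chain equations, and cells by symmetry in $\epsilon$. So no guess gains. All other deviations give base payoff at most zero. ∎

*Proof of Theorem 5.1.* Use the machine $1\to2\to\dots\to T$ with $T=\ell$ and $\theta=1$. The game has $10\ell+4$ rows and $10\ell+8$ columns. Take $\ell=\lfloor(m-8)/10\rfloor$, and duplicate actions to reach size $m\times m$. Duplication does not change the payoff space, which has $2^{\ell^2}+1$ vertices by Lemma 5.2.

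The equilibrium polytope has at least as many vertices as its projection. In any $m\times m$ game it is defined by at most $3m^2$ inequalities, so (1) gives the upper bound. ∎

### 5.2 Extensive-Form Games

Call two distinct infosets of one player *siblings* if they follow the same sequence of that player. Write $I\bowtie J$ if some path meets both $I$ and $J$. A two-player game is *triangle-free* if there are no siblings $I_1,I_2$ of Player 1 and siblings $J_1,J_2$ of Player 2 with $I_1\bowtie J_1$, $I_2\bowtie J_2$, and $I_1\bowtie J_2$.

A pair of sequences, one for each player, is *relevant* if one of them is empty or their infosets satisfy $\bowtie$. We use the following theorem of Farina and Sandholm [8]. In a triangle-free game, the attainable vectors $\big(\mathbb E_\mu\, x_1[\sigma_1]x_2[\sigma_2]\big)$, indexed by relevant pairs, are exactly the nonnegative solutions of the linear equations of [15].

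**Theorem 5.3.** *Every game with $N$ nodes satisfies $\operatorname{xc}(U^{\rm NFCE})\le2^{O(N)}$. There are timeable, triangle-free, two-player games of depth five with*
$$V(U^{\rm NFCE})\ge2^{2^{\Omega(N)}}\qquad\text{and}\qquad\operatorname{xc}(U^{\rm NFCE})\ge2^{\Omega(N)},$$
*in which the other three payoff spaces have extension complexity $O(N)$.*

Cheval, Horn, Paul, and Shirmohammadi [6] construct games with a growing number of players in which optimal NFCEs need exponential support. Large support alone does not give a lower bound on the complexity of the payoff space. Like them, we use fair bets to constrain conditional distributions and random spot checks to constrain whole strategies.

*Proof.* There are at most $2^N$ pure profiles, so the normal-form LP has $2^{O(N)}$ inequalities. For the lower bound, we apply Lemma 5.2 with $\ell=1$ to a binary counter.

*The machine.* A configuration is a triple $(j,\chi,a)$ consisting of a parity $j$, a carry bit $\chi$, and a word $a\in\{0,1,\#\}^m$. A step flips $j$, removes $a_1$, and appends one symbol:

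- If $a_1$ is a bit, it appends $a_1\oplus\chi$ and sets the carry to $a_1\wedge\chi$.
- If $a_1=\#$ and $\chi=0$, it appends $\#$ and sets the carry to $1$.
- If $a_1=\#$ and $\chi=1$, there is no successor.

The start is $(1,1,0^{m-1}\#)$. Each pass through the word increments an $(m-1)$-bit number, and the machine stops at overflow. Hence $T\ge2^{m-1}$.

*The tree.* The *label* of a worker is $(j,\chi,a_1,\epsilon)$, and the label of a wire is $(j,\chi,\beta,\epsilon)$. Every other row or column is its own label. There are $O(1)$ labels. The players first choose labels, neither seeing the other's choice.

The labels determine the bonuses and the labels of all admitted columns. They also determine the base payoffs, with penalty $1$, in every case but one. The exception is when Player 2's label is that of a wire admitted by Player 1's row. Then her word remains to be checked. Incoming and outgoing wires have different parities, so the labels determine which word is required.

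In this case chance draws $i\in[m]$ uniformly. Player 2 is told only $i$ and names a symbol. The required symbol is:

- $a_i$, for an incoming wire;
- $a_{i+1}$, for an outgoing wire with $i<m$;
- the appended symbol, for an outgoing wire with $i=m$;
- the $i$-th symbol of the start word, if the row is a source.

If Player 1's label does not determine the required symbol, then it is $a_{i'}$ for some $i'\ge2$. He is told only $i'$ and names that symbol. The base payoffs are $(0,0)$ for a match and $(-1,0)$ otherwise.

The tree is timeable, has depth five, and has $N=\Theta(m)$ nodes. A reduced pure strategy consists of a label and one symbol for each position that can be queried after it. These strategies are exactly the rows and columns of the bimatrix game. The expected payoffs also agree, with $\theta$ equal to the fraction of mismatched positions when a check occurs. By Lemma 5.2, $V(U^{\rm NFCE})=2^T+1$, and (1) gives $\operatorname{xc}(U^{\rm NFCE})\ge T$.

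*The other notions.* Siblings occur only among the position infosets that follow one label. For a fixed pair of labels, each position infoset of Player 1 shares a path with at most one position infoset of Player 2. So the game is triangle-free.

The depth and the players' branching factors are constant. Hence there are $O(N)$ relevant pairs, and $M^c=O(N)$ for the other three notions. Every coordinate of $\xi$ in (2) is the entry of a relevant pair. The description from [8], together with (2), gives $\operatorname{xc}(U^c)=O(N)$. ∎

## 6 Conclusions and Future Research

We determined how many vertices the payoff space of each standard correlated notion can have. For NFCCE, EFCCE, and EFCE, the worst-case exponent is governed by the number of node–trigger pairs. In two-player games without chance, that number is also the worst-case size of the best possible LP. For NFCE, where every pure strategy is a trigger, the vertex count is doubly exponential. Three questions remain open.

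1. Is the logarithmic factor in Theorem 3.1 necessary for games with private chance moves or more than two players?
2. Our games use hidden actions. How many vertices are possible when all player actions are public and the number of private types is constant, as in small poker games?
3. Can the NFCE payoff space have doubly exponentially many vertices in a two-player game without chance?
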